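\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\cI{\mathcal I}
\def\cE{\mathcal E}
\def\cR{\mathcal R}
\def\cT{\mathcal T}
\def\cN{\mathcal N}
\newcommand{\pr}{\mathrm{pr}}

\title{The Cost of Zero Regions in\\ Sparse Functional Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse functional linear discriminant analysis adds an $L^1$ penalty to a roughness penalty, so that the estimated discriminant function vanishes on parts of its domain. We show that these zero regions can cost a power of the sample size $n$ in excess misclassification error. The setting is that of fully observed Gaussian curves whose covariance has Mat\'ern-type smoothness $\nu$. We construct a Lipschitz discriminant function, zero on half of the domain, for which every fit that vanishes on an interval of fixed length has excess error at least $n^{-(2\nu+3)/(4\nu+4)}$. Without the $L^1$ penalty the error is at most $n^{-(2\nu+3)/(2\nu+4)}$. If $\nu>1/2$ and the class means have different integrals, one smooth simple zero of the discriminant function already gives the lower bound $n^{-(2\nu+3)/(3\nu+3)}$. All rates are up to logarithmic factors. The lower bounds hold with probability tending to one, simultaneously for all tuning parameters with roughness weight at least $n^{-\log n}$. We extend them to intervals of length $n^{-a}$, for $a$ below explicit critical values. For a cosine version of the Mat\'ern covariance and positive $a$ in these ranges, the exponents are exact: for every $\nu$ in the first case, and for half-integer $\nu$ and a class of smooth functions in the second.
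\end{abstract}

\section{Introduction}

Suppose that a curve $X$ on $\cI=[0,1]$ is to be assigned to one of two groups according to a score $\int_\cI X(t)\beta(t)\,{\rm d}t$. If the groups are Gaussian, with common covariance operator $\Gamma$ and mean difference $\delta$, then any solution of $\Gamma\beta_0=\delta$ is an optimal direction (Delaigle and Hall, 2012). An estimate of $\beta_0$ that vanishes on a long interval is attractive, because it tells the user that this stretch of the curve can be ignored. Such estimates have been obtained by penalization (James et al., 2009; Lin et al., 2017) and by searching over domains (Hall and Hooker, 2016; Kraus and Stefanucci, 2019).

Park, Ahn and Jeon (2022) proposed a direct convex formulation. Given estimates $\Gamma_n$ and $\delta_n$, their estimator $\hat\beta=\hat\beta_{\lambda,\eta}$ minimizes
\begin{equation}\label{e:Jn}
J_n(\beta)=\frac12\langle\Gamma_n\beta,\beta\rangle-\langle\delta_n,\beta\rangle+\lambda\|\beta\|_1+\frac\eta2\|\beta'\|_2^2
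\end{equation}
over the Sobolev space $H^1$. They explain the appearance of zero regions through the optimality conditions and study convergence to the Bayes error. They present the method as gaining interpretability at no loss in performance. Their results give neither a rate of convergence nor a length for the zero regions. It is therefore natural to ask whether they can be strengthened to say that, with suitable tuning, $\hat\beta$ has long zero regions and converges as fast as its non-sparse version.

Some limits of $\ell_1$ penalties are known for scalar covariates. Leng et al.\ (2006) showed that a lasso tuned for prediction need not select the correct variables. Dalalyan et al.\ (2017) and Zhang et al.\ (2017) constructed designs, changing with $n$, on which the lasso predicts slowly for every tuning. Bellec (2018) derived lower bounds from two effects, noise at small $\lambda$ and bias at large $\lambda$, and our argument has a similar division; see also Liu (2026). For functional data, the closest results that we know of are upper bounds. Koltchinskii and Minsker (2014) proved oracle inequalities for $L^1$-penalized regression, in which the bias is governed by the smoothness of a subgradient of the penalty. Guo et al.\ (2023) select whole functional covariates by an elastic net. Their risk bound is slower than the minimax rate, which they recover by refitting. None of these results relates the risk to the length of a zero region.

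In this paper we answer the question in the negative and determine the size of the loss. For fully observed Gaussian curves of smoothness $\nu$, we study the best excess error among the minimizers of (\ref{e:Jn}), with $\eta\ge n^{-\log n}$, that vanish on an interval of length $\ell$. Up to logarithmic factors, and for $\ell$ above a critical scale, we prove the lower bounds
\[
\left(\frac{\ell^{2\nu}}{n}\right)^{(2\nu+3)/(4\nu+4)},\qquad
\left(\frac{\ell^{2\nu}}{n}\right)^{(2\nu+3)/(3\nu+3)}.
\]
The first holds for one fixed Lipschitz function $\beta_0$. The second holds for $\nu>1/2$ and every $\beta_0\in H^1$ with a smooth simple zero, provided that $\int\delta\ne0$. The model does not change with $n$, the covariance is estimated, and the tuning may depend on the data and on $\beta_0$. In contrast to the finite-dimensional examples above, a good tuning exists, but it leaves only short zero intervals. For a cosine Mat\'ern covariance and polynomially small $\ell$ we prove matching upper bounds. The first covers all $\nu$ and all $\beta_0\in H^1$ that vanish on an interval. The second covers half-integer $\nu$ and smooth, compactly supported $\beta_0$ with finitely many sign changes. All proofs are in the Supplementary material at the end of the paper.

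\section{Methodology}

\subsection{The model}

We write $\|\cdot\|_p$ for the norm of $L^p(\cI)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\cI)$, and $\|u\|_\Gamma=\langle\Gamma u,u\rangle^{1/2}$. The Sobolev space on $\cI$ of possibly fractional order $m$ is $H^m$. Throughout, $L=\log n$.

\begin{assumption}\label{A:model}
We observe $n$ independent curves from each of two equally likely Gaussian classes with continuous sample paths. The classes have common covariance operator $\Gamma$ and mean difference $\delta=\Gamma\beta_0$, where $0\ne\beta_0\in H^1$. Neither $\Gamma$ nor $\beta_0$ depends on $n$. In (\ref{e:Jn}), $\delta_n$ is the difference of the sample means and $\Gamma_n$ is the pooled sample covariance with divisor $2n-2$.
\end{assumption}

\begin{assumption}\label{A:cov}
There are $\nu>0$ and $C<\infty$ such that, with $m=\nu+1/2$,
\[
\|\Gamma u\|_{H^m}\le C\|u\|_\Gamma,\qquad
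|\langle u,\psi\rangle|\le C\|u\|_\Gamma\|\psi\|_{H^m(\mathbb R)}
\]
for all $u\in L^2(\cI)$ and $\psi\in C_c^\infty(0,1)$.
\end{assumption}

Assumption~\ref{A:cov} says that the reproducing kernel Hilbert space of $\Gamma$ is $H^m$, apart from boundary conditions. It holds for any stationary covariance whose spectral density lies between two positive multiples of $(1+\omega^2)^{-m}$, since $\|u\|_\Gamma$ is then equivalent to $\|u\|_{H^{-m}(\mathbb R)}$. This includes the Mat\'ern covariance with parameter $\nu$. The assumption also holds for Brownian motion, with $\nu=1/2$, and for the cosine Mat\'ern covariance
\begin{equation}\label{e:cos}
\gamma(s,t)=1+2\sum_{k\ge1}(1+\pi^2k^2)^{-m}\cos(\pi ks)\cos(\pi kt).
\end{equation}
Some of the upper bounds use a further condition.

\begin{assumption}\label{A:smooth}
The function $\beta_0$ belongs to $C_c^\infty(0,1)$, and $\cI$ is a finite union of intervals on each of which either $\beta_0\ge0$ or $\beta_0\le0$.
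\end{assumption}

\subsection{Classification with a prescribed zero region}

We use the same error criterion as Park et al.\ (2022). With $\Delta=\|\beta_0\|_\Gamma$, the excess error of a direction $\beta$ is
\[
\cE(\beta)=\Phi\left(\frac\Delta2\right)-\Phi\left(\frac{|\langle\delta,\beta\rangle|}{2\|\beta\|_\Gamma}\right),
\]
where the ratio is read as zero if $\beta=0$. This corresponds to the best cut-off for the score, so lower bounds on $\cE$ remain valid when the cut-off is estimated. If $\vartheta$ is the angle between $\beta$ and $\beta_0$ in the $\Gamma$ inner product, then $\cE(\beta)$ is of the order of $1-|\cos\vartheta|$. Hence, with constants depending only on $\Delta$,
\begin{equation}\label{e:angle}
\cE(\beta)\asymp\sin^2\vartheta\asymp\min_{\kappa\in\mathbb R}\|\kappa\beta-\beta_0\|_\Gamma^2 .
\end{equation}

Let $\cT_n=\{(\lambda,\eta):\lambda\ge0,\ \eta\ge n^{-\log n}\}$. This set eventually contains every tuning for which $\eta$ decays at most polynomially. Our object of study is
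\[
\cR_n(\ell)=\inf\big\{\cE(\hat\beta_{\lambda,\eta}):\ (\lambda,\eta)\in\cT_n,\ \hat\beta_{\lambda,\eta}=0\mbox{ on some interval of length }\ell\big\}.
\]
The infimum is taken after the data have been seen, so a lower bound on $\cR_n$ applies to cross-validation and to oracle tuning. The interval need not be in the right place. We take
\[
\ell=\ell_0n^{-a},\qquad 0<\ell_0\le1,\quad 0\le a<1,
\]
with $\ell_0$ and $a$ fixed. The case $a=0$ asks for a zero region of fixed length.

For comparison, let $\bar\beta_\eta$ minimize (\ref{e:Jn}) with $\lambda=0$ over the functions that vanish on some interval of length $\ell$. This is a domain search, in the spirit of Hall and Hooker (2016). Put
\[
\rho_1^*=\frac{2\nu+3}{2\nu+4},\qquad \rho_2^*=\frac{4\nu+6}{4\nu+7}.
\]

\begin{proposition}\label{p:bench}
Under Assumptions~\ref{A:model} and~\ref{A:cov}, there are a deterministic sequence $\eta$, with $(0,\eta)\in\cT_n$, and a constant $C$ such that $\cE(\hat\beta_{0,\eta})\le L^Cn^{-\rho_1^*}$ with probability tending to one. If Assumption~\ref{A:smooth} also holds, the same is true with $\rho_2^*$ in place of $\rho_1^*$. If $\beta_0$ vanishes on an interval of length $\ell$, both statements also hold for $\bar\beta_\eta$.
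\end{proposition}

The exponent $\rho_1^*$ is the familiar minimax prediction exponent of the corresponding regression problem (Cai and Yuan, 2012). By the last assertion, requiring a zero region does not in itself worsen these rates when $\beta_0$ has one. Any loss relative to them is due to producing the region with the $L^1$ penalty.

\subsection{Lower bounds for the regularized classifier}

Almost surely $\langle\Gamma_n1,1\rangle>0$ for $n\ge2$, so $J_n$ is strongly convex on $H^1$ and $\hat\beta$ is unique. As in Proposition~2 of Park et al.\ (2022), the subgradient condition gives a function $z$ with $|z|\le1$ and $z\hat\beta=|\hat\beta|$ such that $\hat\beta\in H^2$ and
\begin{equation}\label{e:kkt}
-\eta\hat\beta''+\lambda z=g\quad\mbox{a.e.},\qquad \hat\beta'(0)=\hat\beta'(1)=0,\qquad g=\delta_n-\Gamma_n\hat\beta .
\end{equation}
On a zero interval the residual $g$ must stay in $[-\lambda,\lambda]$. The sample mean fluctuates by about $n^{-1/2}\ell^\nu$ over an interval of length $\ell$, and a fit that ignores the interval cannot cancel these fluctuations. The next result makes this precise.

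\begin{proposition}\label{p:lambda}
Under Assumptions~\ref{A:model} and~\ref{A:cov}, there is $c_0>0$ such that the following holds with probability tending to one. Every $(\lambda,\eta)\in\cT_n$ for which $\hat\beta_{\lambda,\eta}$ vanishes on an interval of length $\ell$ satisfies
\[
\lambda\ge\lambda_\ell:=c_0\,n^{-1/2}(\ell/L^2)^\nu .
\]
\end{proposition}

A penalty of this size creates a bias where $\beta_0$ changes sign. By (\ref{e:kkt}), $g$ reaches $\lambda$ on every positive excursion of $\hat\beta$ and $-\lambda$ on every negative one, whatever the value of $\eta$. An accurate fit must follow the oscillations of $\beta_0$, but its residual cannot oscillate strongly. This conflict gives our first main result. Define
\[
\rho_1(a)=(1+2\nu a)\frac{2\nu+3}{4\nu+4},\qquad a_1=\frac1{2\nu+4},
\]
so that $\rho_1(a)<\rho_1(a_1)=\rho_1^*$ for $a<a_1$.

\begin{proposition}\label{p:lip}
Let $\Gamma$ satisfy Assumption~\ref{A:cov}. There is a Lipschitz function $\beta_0$, vanishing on an interval of length $1/2$, with the following property. Under Assumption~\ref{A:model}, for every $\ell_0$ and every $0\le a<a_1$ there is a constant $C$ such that
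\[
\pr\{\cR_n(\ell)\ge L^{-C}n^{-\rho_1(a)}\}\to1 .
\]
\end{proposition}

For this $\beta_0$, consider any rule for choosing $(\lambda,\eta)\in\cT_n$ that attains the first rate in Proposition~\ref{p:bench}. For each $\epsilon>0$, with probability tending to one its estimate has no zero interval of length $n^{-1/(2\nu+4)+\epsilon}$. Thus the selected domain becomes dense in $\cI$, although half of $\cI$ is irrelevant to the Bayes rule.

The example changes sign infinitely often. Our second main result shows that one sign change is enough for a polynomial loss. For $\nu>1/2$ define
\[
\rho_2(a)=(1+2\nu a)\frac{2\nu+3}{3\nu+3},\qquad a_2=\frac{2\nu-1}{2\nu(4\nu+7)},
\]
so that $a_2<a_1$, and $\rho_2(a)<\rho_2(a_2)=\rho_2^*$ for $a<a_2$.

\begin{proposition}\label{p:zero}
Suppose that Assumptions~\ref{A:model} and~\ref{A:cov} hold with $\nu>1/2$, and that $\int_\cI\delta\ne0$. Suppose that $\beta_0$ is infinitely differentiable near a point $t_0\in(0,1)$ with $\beta_0(t_0)=0$ and $\beta_0'(t_0)\ne0$. Then for every $\ell_0$ and every $0\le a<a_2$ there is a constant $C$ such that
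\[
\pr\{\cR_n(\ell)\ge L^{-C}n^{-\rho_2(a)}\}\to1 .
\]
\end{proposition}

When $\nu>1$ we have $\rho_2(0)<\rho_1^*$. A zero region of fixed length then costs a power of $n$ for every $\beta_0$ covered by Proposition~\ref{p:zero}. Under Assumption~\ref{A:smooth} the same conclusion holds for all $\nu>1/2$. The condition $\int\delta\ne0$ serves only to control the scale of $\hat\beta$, which $\cE$ does not measure.

\begin{remark}
Sign changes are essential to this mechanism. Suppose that some $z_0\in C_c^\infty(0,1)$ satisfies $|z_0|\le1$ and $z_0\beta_0=|\beta_0|$. This is the smooth subgradient situation of Koltchinskii and Minsker (2014). The proof of Lemma~\ref{l:risk} below then bounds the contribution of the $L^1$ penalty to the excess error by $C\lambda^2$, which is negligible for $\lambda$ of order $n^{-1/2}$. The sparse simulation settings of Park et al.\ (2022) consist of well-separated bumps and are of this kind, so our lower bounds do not apply to them.
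\end{remark}

\subsection{Sharpness of the bounds}

A matching upper bound has to show that a zero interval of the required length really occurs. The optimality conditions alone do not give this, since $g$ could stay close to $\pm\lambda$ throughout the zero region of $\beta_0$. We show that the sampling noise prevents this behaviour. No irrepresentable condition is needed.

\begin{proposition}\label{p:sharp}
Suppose that Assumption~\ref{A:model} holds with the covariance (\ref{e:cos}), and that $\beta_0$ vanishes on an open interval $Z$. Consider the following two cases.
\begin{enumerate}
\item[1.] $\nu>0$ and $0<a<a_1$.
\item[2.] $\nu\in\{3/2,5/2,\ldots\}$, Assumption~\ref{A:smooth} holds, and $0<a<a_2$.
\end{enumerate}
In case $i$ there are a deterministic sequence $(\lambda,\eta)\in\cT_n$ and a constant $C$ such that, with probability tending to one, $\hat\beta_{\lambda,\eta}$ vanishes on a subinterval of $Z$ of length $\ell$ and $\cE(\hat\beta_{\lambda,\eta})\le L^Cn^{-\rho_i(a)}$.
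\end{proposition}

Under the covariance (\ref{e:cos}) we therefore have, in probability,
\[
-\frac{\log\cR_n(\ell_0n^{-a})}{\log n}\longrightarrow\rho_i(a),\qquad 0<a<a_i .
\]
For $i=1$ this holds for the function of Proposition~\ref{p:lip}, and no nonzero function in $H^1$ with a zero interval has a worse exponent. For $i=2$ it holds for every function in case~2 that has a simple zero and a nonzero integral; note that $\int\delta=\int\beta_0$ under (\ref{e:cos}).

\begin{remark}
We prove attainability only for the covariance (\ref{e:cos}) and for $a>0$. The lower bounds hold for every covariance satisfying Assumption~\ref{A:cov}, and they include $a=0$. Discretely observed or presmoothed curves are not treated here.
\end{remark}

\section{Numerical values of the exponents}

Table~\ref{t:exp} compares the benchmark exponents with the lower bounds for a zero region of fixed length. The value $\nu=3$ is the one in the Mat\'ern simulations of Park et al.\ (2022). With that covariance and the function of Proposition~\ref{p:lip}, the non-sparse fit has excess error at most $n^{-9/10}$, while a fit with such a zero region has excess error at least $n^{-9/16}$, up to logarithmic factors. For a function satisfying both Assumption~\ref{A:smooth} and the conditions of Proposition~\ref{p:zero}, the corresponding rates are $n^{-18/19}$ and $n^{-3/4}$. These are asymptotic statements, and we make no claim about the loss at a particular sample size.

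\begin{table}[ht]
\caption{Exponents of the excess error and critical length exponents.}\label{t:exp}
\begin{center}
\begin{tabular}{ccccccc}
$\nu$ & $\rho_1^*$ & $\rho_1(0)$ & $a_1$ & $\rho_2^*$ & $\rho_2(0)$ & $a_2$\\[2pt]
$1/2$ & $4/5$ & $2/3$ & $1/5$ & & & \\
$3/2$ & $6/7$ & $3/5$ & $1/7$ & $12/13$ & $4/5$ & $2/39$\\
$3$ & $9/10$ & $9/16$ & $1/10$ & $18/19$ & $3/4$ & $5/114$\\
$\to\infty$ & $1$ & $1/2$ & $0$ & $1$ & $2/3$ & $0$
\end{tabular}
\end{center}
\end{table}

\section*{Supplementary material}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Background inequalities}

The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the model, on $a$ and $\ell_0$, and on fixed auxiliary functions. They do not depend on $n$, the data or the tuning parameters. All assertions are for sufficiently large $n$. Put $r=\lfloor m\rfloor+1$. A \emph{polynomial} will always mean one of degree less than $r$. Fix a nonzero, nonnegative $\phi\in C_c^\infty(0,1)$.

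For $\psi\in C_c^\infty(0,1)$ and $K=[t,t+w]\subset\cI$, write $\psi_K=\psi\{(\cdot-t)/w\}$. In (\ref{e:bump}) and (\ref{e:poly}), $K$ ranges over a family of nonoverlapping intervals of length $w$. Interpolation between $L^2$ and $H^r$ gives $\|\sum\alpha_K\psi_K\|_{H^m(\mathbb R)}^2\le Cw^{-2\nu}\sum\alpha_K^2$. By Assumption~\ref{A:cov} and duality,
\begin{equation}\label{e:bump}
\sum_K\langle u,\psi_K\rangle^2\le Cw^{-2\nu}\|u\|_\Gamma^2 .
\end{equation}
Poincar\'e's inequality gives $\int_Ku^2\le Cw^{-1}\langle u,\phi_K\rangle^2+Cw^2\int_K(u')^2$. Summing over a partition into equal intervals of length comparable to $w$, we obtain
\begin{equation}\label{e:interp}
\|u\|_2\le C(w^{-m}\|u\|_\Gamma+w\|u'\|_2),\qquad u\in H^1,\quad 0<w\le1 .
\end{equation}

Let $d_K(f)$ be the distance in $L^\infty(K)$ from $f$ to the polynomials. Let $[f]_K$ be the Sobolev seminorm of order $m$ on $K$, in its Slobodeckij form if $m$ is not an integer. It is increasing in $K$, and
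\begin{equation}\label{e:poly}
d_K(f)\le Cw^\nu[f]_K,\qquad \sum_K[f]_K^2\le C\|f\|_{H^m}^2 .
\end{equation}
The second inequality follows from the definition. For the first, the Bramble--Hilbert lemma (Dupont and Scott, 1980) states that the distance in $H^m(0,1)$ from $f$ to the polynomials is at most $C[f]_{[0,1]}$. Combine this with the embedding $H^m\subset L^\infty$ and rescale.

\subsection{The sampling error}

We may write $\delta_n=\delta+(2/n)^{1/2}G_0$ and $\Gamma_n=N^{-1}\sum_{i=1}^NG_i\otimes G_i$, where $N=2n-2$ and $G_0,\ldots,G_N$ are independent centred Gaussian curves with covariance $\Gamma$. Put
\[
\sigma=n^{-1/2}L^2,\qquad \cN=\{\delta_n-\delta\}\cup\{(\Gamma_n-\Gamma)u:\ u\in L^2,\ \|u\|_1\le1\}.
\]

\begin{lemma}\label{l:noise}
There are events $\Omega_n$, with $\pr(\Omega_n)\to1$, on which the following holds for all $\zeta\in\cN$, $s\in[1/n,1]$, $h\in H^1$ and intervals $K\subset\cI$ of length $s$:
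\[
|\langle\zeta,h\rangle|\le\sigma\big\{s^{-1/2}\|h\|_\Gamma+s^\nu\min(\|h\|_1,\ s\|h'\|_2)\big\},\qquad
d_K(\zeta)\le\sigma s^\nu,\qquad \|\zeta\|_\infty\le C\sigma .
\]
\end{lemma}

\begin{proof}
Fix $v$ with $\|v\|_\Gamma=1$. Write $G_i=y_i\Gamma v+W_i$, where $y_i=\langle G_i,v\rangle$ is standard normal and independent of $W_i$. With $y=(y_1,\ldots,y_N)$, the function $(\Gamma_n-\Gamma)v$ has the distribution of $(|y|^2/N-1)\Gamma v+|y|W_1/N$. Here $\|\Gamma v\|_\infty\le C$, and $\|W_1\|_\infty\le\|G_1\|_\infty+C|y_1|$ has Gaussian tails by Fernique's theorem. Together with the usual normal and chi-squared tail bounds, this gives, for every fixed $v\in L^2$ and $x\ge1$,
\begin{equation}\label{e:tail}
\pr\Big\{\sup_{\zeta\in\cN}|\langle\zeta,v\rangle|>Cxn^{-1/2}\|v\|_\Gamma\Big\}\le Ce^{-x}.
\end{equation}

We use piecewise polynomial wavelets, as in Alpert (1993). Let $V_j$ consist of the functions that are polynomial on each dyadic interval of length $2^{-j}$. For $j\ge1$ and each $D=[k2^{-j},(k+2)2^{-j}]\subset\cI$, consider the $r$-dimensional space of functions in $V_j$ that are supported on $D$ and orthogonal to the polynomials. Choose an $L^2$-orthonormal basis of each such space, and let $\Psi_j$ collect these bases. The members with even $k$ form an orthonormal basis of $V_j\ominus V_{j-1}$. Each $\psi\in\Psi_j$ satisfies $\|\psi\|_\infty\le C2^{j/2}$. Also, by (\ref{e:poly}) and Assumption~\ref{A:cov},
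\[
\|\psi\|_\Gamma^2\le d_D(\Gamma\psi)\|\psi\|_1\le C2^{-jm}\|\psi\|_\Gamma,
\]
so $\|\psi\|_\Gamma\le C2^{-jm}$.

Let $(e_{il})_l$ be a $\Gamma$-orthonormal basis of $V_i$, and let $\Pi_i$ be the $\Gamma$-orthogonal projection onto $V_i$. Apply (\ref{e:tail}) with $x=3L$ or $x=3(L+j)$ and take a union bound. With probability tending to one, for all $\zeta\in\cN$, $2^i\le n$, $l$, $j\ge1$ and $\psi\in\Psi_j$,
\begin{equation}\label{e:coef}
|\langle\zeta,e_{il}\rangle|\le CLn^{-1/2},\qquad
|\langle\zeta,\psi\rangle|+|\langle\zeta,\psi-\Pi_i\psi\rangle|\le C(L+j)n^{-1/2}2^{-jm}.
\end{equation}
This is the event $\Omega_n$.

Given $s$, let $i$ be the largest integer with $2^{-i}\ge\min(s,1/2)$. Put $v=\sum_l\langle\zeta,e_{il}\rangle e_{il}$ and $\tilde\zeta=\zeta-\Gamma v$. Then $\|v\|_\Gamma\le CL(ns)^{-1/2}$ and $\langle\tilde\zeta,h\rangle=\langle\zeta,h-\Pi_ih\rangle$. In particular, $\tilde\zeta$ is $L^2$-orthogonal to $V_i$. Expanding it over the levels $j>i$ gives
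\[
\|\tilde\zeta\|_\infty\le Cn^{-1/2}\sum_{j>i}(L+j)2^{-j\nu}\le CLn^{-1/2}s^\nu .
\]
Since $\tilde\zeta$ has mean zero on each dyadic interval of length $2^{-i}$, Poincar\'e's inequality gives $|\langle\tilde\zeta,h\rangle|\le C\|\tilde\zeta\|_\infty\min(\|h\|_1,s\|h'\|_2)$. Together with $|\langle\Gamma v,h\rangle|\le\|v\|_\Gamma\|h\|_\Gamma$, this proves the first assertion, the spare factor $L$ in $\sigma$ absorbing the constants. The third assertion follows from the decomposition with $s=1$.

Finally, $K$ lies in an interval $D$ of level $i$. On $D$, the difference between $\zeta$ and its least squares polynomial expands in the $r$ members of $\Psi_i$ attached to $D$ and in basis functions of levels $j>i$. The same summation, using (\ref{e:coef}), bounds this difference by $CLn^{-1/2}s^\nu$.
\end{proof}

Define $\zeta_\beta=\delta_n-\delta-(\Gamma_n-\Gamma)\beta$. On $\Omega_n$ it satisfies the bounds of Lemma~\ref{l:noise} with $\sigma(1+\|\beta\|_1)$ in place of $\sigma$, for every $\beta$, random or not. Let $P$ denote the penalty in (\ref{e:Jn}). Direct calculation gives
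\begin{align}
g&=\Gamma(\beta_0-\hat\beta)+\zeta_{\hat\beta},\label{e:g}\\
J_n(\beta_0+h)-J_n(\beta_0)&=\tfrac12\|h\|_\Gamma^2-\langle\zeta_{\beta_0+h/2},h\rangle+P(\beta_0+h)-P(\beta_0).\label{e:basic}
\end{align}

\begin{lemma}\label{l:scale}
On $\Omega_n$, for all $\lambda\ge\lambda_{\min}:=n^{-(\nu+1)/(\nu+2)}$ and all $\eta>0$, we have $\|\hat\beta\|_1\le C$. If $\int\delta\ne0$, then also
\[
\|\hat\beta-\beta_0\|_\Gamma\le C\{\cE(\hat\beta)^{1/2}+\lambda+\sigma\}.
\]
\end{lemma}

\begin{proof}
Let $M\ge2\|\beta_0\|_1+1$ be a large constant. Suppose first that $\eta\le1$ and $\|\hat\beta-\beta_0\|_1>M$. Let $h$ be the positive multiple of $\hat\beta-\beta_0$ with $\|h\|_1=M$. By convexity, (\ref{e:basic}) is nonpositive. Lemma~\ref{l:noise} with $s=\sigma^{1/(\nu+1)}$ gives
\[
|\langle\zeta_{\beta_0+h/2},h\rangle|\le\tfrac14\|h\|_\Gamma^2+CM^2\sigma^{(2\nu+1)/(\nu+1)}\le\tfrac14\|h\|_\Gamma^2+\lambda ,
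\]
because $(2\nu+1)/(2\nu+2)>(\nu+1)/(\nu+2)$. Therefore
\[
\tfrac14\|h\|_\Gamma^2+\lambda(M-2\|\beta_0\|_1-1)+\tfrac\eta2\|\beta_0'+h'\|_2^2\le\tfrac\eta2\|\beta_0'\|_2^2 .
\]
It follows that $\|h\|_\Gamma+\|h'\|_2\le4\|\beta_0'\|_2$. For large $M$ this contradicts (\ref{e:interp}) with $w=1$.

Suppose next that $\eta>1$ and $\|\hat\beta\|_1>M$, and put $b=M\hat\beta/\|\hat\beta\|_1$. Then $J_n(b)\le J_n(0)=0$, so
\[
\tfrac12\|b\|_\Gamma^2+\tfrac12\|b'\|_2^2\le\Delta\|b\|_\Gamma+C\sigma M^2 .
\]
Since $\sigma\to0$, this again contradicts (\ref{e:interp}). The first assertion follows.

Now write $\hat\beta-\beta_0=\kappa\beta_0+u$, with $u$ $\Gamma$-orthogonal to $\beta_0$. Since $\|\hat\beta\|_\Gamma\le C\|\hat\beta\|_1\le C$, (\ref{e:angle}) gives $\|u\|_\Gamma\le C\cE(\hat\beta)^{1/2}$. Integrating (\ref{e:kkt}) over $\cI$ gives $|\int g|\le\lambda$. By (\ref{e:g}), $|\kappa\int\delta|\le\lambda+C\|u\|_\Gamma+C\sigma$, which proves the second assertion.
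\end{proof}

\subsection{Proof of Proposition~\ref{p:bench}}

\begin{lemma}\label{l:risk}
Let $\eta=w^{2\nu+3}$, where $w\to0$ and $\sigma\le w^{\nu+2}$, and let $\lambda\ge0$. Suppose that $J_n(\beta_0+h)\le J_n(\beta_0)$, and put $Q^2=\|h\|_\Gamma^2+\eta\|h'\|_2^2$. On $\Omega_n$,
\[
Q\le C(\eta^{1/2}+\lambda w^{-m}).
\]
Under Assumption~\ref{A:smooth}, also $Q\le C(\eta+\lambda w^{-\nu}+\sigma w^{-1/2})$.
\end{lemma}

\begin{proof}
For any $z_0$ with $|z_0|\le1$ and $z_0\beta_0=|\beta_0|$, (\ref{e:basic}) gives
\[
\tfrac12Q^2\le\langle\zeta_{\beta_0+h/2},h\rangle-\eta\langle\beta_0',h'\rangle-\lambda\langle z_0,h\rangle .
\]
By (\ref{e:interp}), $\|h\|_2\le Cw^{-m}Q$. Lemma~\ref{l:noise} with $s=w$ bounds the first term on the right by
\[
C\sigma(1+w^{-m}Q)w^{-1/2}Q=C\sigma w^{-1/2}Q+o(1)Q^2 .
\]
The other two terms are at most $C\eta^{1/2}Q$ and $C\lambda w^{-m}Q$. As $\sigma w^{-1/2}\le\eta^{1/2}$, the first bound follows.

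Under Assumption~\ref{A:smooth}, $|\langle\beta_0',h'\rangle|=|\langle\beta_0'',h\rangle|\le CQ$ by Assumption~\ref{A:cov}. Take $z_0$ to be a step function with compact support in $(0,1)$, and let $z_w$ be its convolution with an even smooth probability density of compact support, rescaled to width $w$. The Fourier transform of $z_0$ is $O\{(1+|\omega|)^{-1}\}$, so $\|z_w\|_{H^m(\mathbb R)}\le Cw^{-\nu}$. The primitive of $z_0-z_w$ is $O(w)$ and is supported within $O(w)$ of the jumps. Hence
\[
|\langle z_0,h\rangle|\le Cw^{-\nu}\|h\|_\Gamma+Cw^{3/2}\|h'\|_2\le Cw^{-\nu}Q ,
\]
which gives the second bound.
\end{proof}

Take $\lambda=0$, with $w=\sigma^{1/(\nu+2)}$ in general and $w=\sigma^{2/(4\nu+7)}$ under Assumption~\ref{A:smooth}. Since $\cE(\beta_0+h)\le CQ^2$ by (\ref{e:angle}), Lemma~\ref{l:risk} gives the two rates for $\hat\beta_{0,\eta}$. Weak convergence in $H^1$ implies uniform convergence, so the functions vanishing on some interval of length $\ell$ form a weakly sequentially closed set. Thus $\bar\beta_\eta$ exists. If $\beta_0$ belongs to this set, then $J_n(\bar\beta_\eta)\le J_n(\beta_0)$ and the lemma applies again. \qed

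\subsection{Proof of Proposition~\ref{p:lambda}}

We compare $\hat\beta$ with a restricted minimizer, as in the primal--dual witness method for the lasso (Wainwright, 2009). Divide $\cI$ into $\lceil2/\ell\rceil\le2n$ equal intervals. Their length is at least $\ell/3$, and every interval of length $\ell$ contains one of them. For such an interval $A$, let $\beta^A$ minimize $J_n$ among the functions vanishing on $A$, and put $g^A=\delta_n-\Gamma_n\beta^A$. If $\hat\beta$ vanishes on $A$, then $\hat\beta=\beta^A$, and (\ref{e:kkt}) gives $\sup_A|g^A|\le\lambda$. It therefore suffices to show that, with probability tending to one,
\begin{equation}\label{e:goal}
\sup_A|g^A|\ge\lambda_\ell\quad\mbox{for all }A\mbox{ and all }(\lambda,\eta)\in\cT_n\mbox{ with }\lambda\le1 .
\end{equation}

First fix $A$, $\lambda$ and $\eta$. Condition on $\Gamma_n$ and on all $\langle G_0,u\rangle$ with $u\in L^2$ vanishing on $A$. These variables determine $\beta^A$. Split $A$ into $q=\lceil L^2\rceil$ intervals $K$ of equal length $s$, and let $v=\sum\alpha_K\phi_K$. The conditional variance of $\langle g^A,v\rangle$ is
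\[
\frac2n\inf_{u=0\ {\rm on}\ A}\|v-u\|_\Gamma^2\ge\frac cn\,s^{2\nu+2}\sum_K\alpha_K^2 ,
\]
by (\ref{e:bump}) applied to $v-u$. So the vector $(\langle g^A,\phi_K\rangle)_K$ is conditionally Gaussian, with density at most $(Cn^{1/2}s^{-\nu-1})^q$. If $\sup_A|g^A|\le2\lambda_\ell$, this vector lies in a fixed cube of side $C\lambda_\ell s$. Since $s\ge c\ell/L^2$, a small enough $c_0$ gives
\begin{equation}\label{e:small}
\pr\Big(\sup_A|g^A|\le2\lambda_\ell\Big)\le(Cc_0)^q\le e^{-6L^2}.
\end{equation}

We now pass to all tunings. Every $u\in H^1$ that vanishes on $A$ satisfies $\|u\|_\infty\le\|u'\|_2$. Let $\beta$ and $\tilde\beta$ be the restricted minimizers for $(\lambda,\eta)$ and $(\tilde\lambda,\tilde\eta)$, and let $u=\beta-\tilde\beta$. Optimality of $\tilde\beta$ along its own ray gives $\|\tilde\beta'\|_2\le\|\delta_n\|_2/\tilde\eta$. Adding the variational inequalities of the two problems gives
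\[
\eta\|u'\|_2^2\le|\lambda-\tilde\lambda|\,\|u\|_1+|\eta-\tilde\eta|\,\|\tilde\beta'\|_2\|u'\|_2 .
\]
Consequently
\begin{equation}\label{e:lipschitz}
\|\beta-\tilde\beta\|_\infty\le|\lambda-\tilde\lambda|/\eta+\|\delta_n\|_2\,|1/\eta-1/\tilde\eta| .
\end{equation}
The pairs $(\lambda,1/\eta)$ in (\ref{e:goal}) range over $[0,1]\times(0,e^{L^2}]$. Take a grid in this rectangle with mesh $e^{-2L^2}$ and at most $Ce^{5L^2}$ points. By (\ref{e:small}), with probability at least $1-Cne^{-L^2}$ we have $\sup_A|g^A|>2\lambda_\ell$ for all $A$ and all grid points. Both $\|\delta_n\|_2$ and the supremum of the kernel of $\Gamma_n$ are $O_p(1)$. By (\ref{e:lipschitz}), moving to the nearest grid point changes $g^A$ by $O_p(e^{-L^2})=o_p(\lambda_\ell)$ in supremum norm, uniformly in $A$, $\lambda$ and $\eta$. This proves (\ref{e:goal}). \qed

\subsection{Proof of Proposition~\ref{p:lip}}

\emph{The example.} The function $\Gamma1$ is continuous and not identically zero. It therefore has no zeros on some open interval $U$ contained in $[0,1/2]$ or in $[1/2,1]$. Choose nonoverlapping intervals $U_0,U_1,\ldots$ in $U$, with $|U_j|=cj^{-2}$ for $j\ge1$. For $j\ge1$ put $w_j=2^{-j}$, and place in $U_j$
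\[
q_j=\big\lfloor|U_j|/\{(r+3)w_j\}\big\rfloor
\]
nonoverlapping blocks, each made of $r+3$ consecutive cells of length $w_j$. On the $k$th cell $K$ of each block, set $\beta_0=(-1)^kw_j\phi_K$. On $U_0$ let $\beta_0$ be a multiple of $\phi_{U_0}$, chosen so that $\int\delta=\langle\beta_0,\Gamma1\rangle\ne0$. Elsewhere set $\beta_0=0$. The pieces have a common Lipschitz constant and vanish at the ends of their cells, so $\beta_0$ is Lipschitz.

\emph{Choice of scale.} By Proposition~\ref{p:lambda}, it suffices to bound $\cE=\cE(\hat\beta)$ from below on $\Omega_n$, for all $\lambda\ge\lambda_\ell$ and $\eta>0$. Choose $j$ so that $w=w_j$ satisfies $w^{2\nu+2}\le\lambda_\ell<(2w)^{2\nu+2}$. Then $q=q_j\ge c/(L^2w)$. The condition $a<a_1$ is equivalent to $1/2+\nu a<(\nu+1)/(\nu+2)$. It therefore gives
\begin{equation}\label{e:range}
\lambda_\ell\ge\lambda_{\min},\qquad \sigma=o\big(\lambda_\ell^{(\nu+2)/(2\nu+2)}\big).
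\end{equation}
In particular $\sigma w^\nu=o(\lambda_\ell)$. Suppose that $\cE\le\epsilon qw^{2\nu+4}$. We derive a contradiction when $\epsilon$ is a small enough constant.

\emph{The estimate must oscillate.} By (\ref{e:angle}), some multiple $b$ of $\hat\beta$ satisfies $\|b-\beta_0\|_\Gamma^2\le C\cE$. Call the $k$th cell $K$ of a block in $U_j$ bad if $(-1)^k\langle b,\phi_K\rangle\le0$. A bad cell has $|\langle b-\beta_0,\phi_K\rangle|\ge cw^2$. By (\ref{e:bump}), there are at most $Cw^{-2\nu-4}\cE\le C\epsilon q$ bad cells. So at least $q/2$ blocks contain none. In each such block $D$, the function $\hat\beta$ takes nonzero values of alternating sign at $r+3$ successive points.

\emph{The residual must then oscillate.} Each of the $r+1$ inner points lies in a component $(t_1,t_2)\subset D$ of $\{\hat\beta\ne0\}$, with $\hat\beta(t_1)=\hat\beta(t_2)=0$. If $\hat\beta>0$ on this component, then $\hat\beta'(t_1)\ge0\ge\hat\beta'(t_2)$, and (\ref{e:kkt}) gives
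\[
\int_{t_1}^{t_2}g=\lambda(t_2-t_1)+\eta\{\hat\beta'(t_1)-\hat\beta'(t_2)\}\ge\lambda(t_2-t_1).
\]
The negative case is symmetric. Thus $g$ is alternately at least $\lambda$ and at most $-\lambda$ at $r+1$ successive points of $D$. A polynomial at distance less than $\lambda$ from $g$ would change sign $r$ times, which is impossible. This is the classical argument of de la Vall\'ee Poussin, and it gives $d_D(g)\ge\lambda$.

\emph{Conclusion.} Sum over these blocks, and use (\ref{e:g}), (\ref{e:poly}), Assumption~\ref{A:cov} and Lemmas~\ref{l:noise} and~\ref{l:scale}:
\[
(q/2)^{1/2}\lambda\le\Big\{\sum_Dd_D(g)^2\Big\}^{1/2}\le Cw^\nu(\cE^{1/2}+\lambda+\sigma)+Cq^{1/2}\sigma w^\nu .
\]
Hence $\lambda\le C\epsilon^{1/2}w^{2\nu+2}+o(\lambda)\le\{C\epsilon^{1/2}+o(1)\}\lambda$, a contradiction for small $\epsilon$. We conclude that
\[
\cE\ge\epsilon qw^{2\nu+4}\ge cL^{-2}\lambda_\ell^{(2\nu+3)/(2\nu+2)}\ge L^{-C}n^{-\rho_1(a)} ,
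\]
as required. \qed

\subsection{Proof of Proposition~\ref{p:zero}}

We treat $\beta_0'(t_0)>0$; the other case follows by reflection. Put $\varepsilon=\cE(\hat\beta)^{1/2}+\sigma$. We claim that on $\Omega_n$, for all $\lambda\ge\lambda_\ell$ and $\eta>0$,
\begin{equation}\label{e:claim}
\varepsilon\ge c\,\lambda_\ell^{(2\nu+3)/(3\nu+3)} .
\end{equation}
Since $\rho_2(a)<1$, the term $\sigma$ is negligible compared with the right-hand side. So (\ref{e:claim}) and Proposition~\ref{p:lambda} prove the result.

If the claim fails, there is a sequence of sample sizes tending to infinity, of samples in $\Omega_n$ and of tunings, along which the ratio $\varepsilon/\lambda_\ell^{(2\nu+3)/(3\nu+3)}$ tends to zero. We work along this sequence. Define $w$ by $\varepsilon=w^{2\nu+3}$. Then $1/n\le w\to0$ and $\varepsilon w^\nu=w^{3\nu+3}=o(\lambda)$, so that
\begin{equation}\label{e:o}
(\varepsilon+\lambda)w^\nu=o(\lambda).
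\end{equation}
Lemma~\ref{l:scale} applies because $a<a_1$. With $K=[t_0-w,t_0+w]$, it follows from (\ref{e:g}), (\ref{e:poly}) and Lemma~\ref{l:noise} that
\[
\|g\|_\infty\le C(\varepsilon+\lambda),\qquad d_K(g)\le C(\varepsilon+\lambda)w^\nu=o(\lambda).
\]

\emph{Rescaling.} By (\ref{e:angle}), there is $\kappa\ne0$ such that $b=\kappa\hat\beta=\beta_0+u$ with $\|u\|_\Gamma\le C\varepsilon$. Multiplying (\ref{e:kkt}) by the sign of $\kappa$ gives
\[
-\eta_*b''+\lambda z_*=g_*,\qquad \eta_*=\eta/|\kappa|,\quad |z_*|\le1,\quad z_*b=|b|,\quad g_*=\pm g .
\]
Fix $v$ with $v'\in C_c^\infty(0,1)$ and $\langle\beta_0',v'\rangle=1$. Testing against $v$ gives $\eta_*(1-\langle u,v''\rangle)\le C(\varepsilon+\lambda)$. Since $\langle u,v''\rangle\to0$ by Assumption~\ref{A:cov}, we get $\eta_*\le C(\varepsilon+\lambda)$. Smoothness of $\beta_0$ near $t_0$ now gives $d_K(\eta_*\beta_0'')\le C\eta_*w^r=o(\lambda)$. Thus there are polynomials $p_n$ such that, uniformly for almost all $x\in[-1,1]$,
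\begin{equation}\label{e:blow}
\frac{\eta_*}{\lambda}\,u''(t_0+wx)=z_n(x)-p_n(x)+o(1),\qquad z_n(x)=z_*(t_0+wx).
\end{equation}

Integrate (\ref{e:blow}) against a fixed function in $C_c^\infty(-1,1)$. After two integrations by parts, (\ref{e:bump}) bounds the absolute value of the left-hand side by
\[
C(\eta_*/\lambda)\,w^{-3-\nu}\varepsilon=C\eta_*w^\nu/\lambda ,
\]
which tends to zero by (\ref{e:o}). Hence $z_n-p_n\to0$ in the sense of distributions. Since $|z_n|\le1$ and the degree of $p_n$ is bounded, the coefficients of $p_n$ are bounded. Along a subsequence, $p_n$ converges uniformly to a polynomial $p$. Then $z_n\to p$ in the sense of distributions, and $|p|\le1$ on $[-1,1]$. Similarly, $y_n(x)=u(t_0+wx)/w$ tends to zero in the sense of distributions, because $w^{-2-\nu}\varepsilon\to0$.

\emph{Identification of the limit.} Suppose that $p$ is not identically $1$ on $(0,1)$. Then there are a closed interval $S\subset(0,1)$ of positive length and a constant $\tau>0$ such that $p(x)\le1-\tau$ and $\beta_0(t_0+wx)\ge\tau w$ for $x\in S$. At points of $S$ where $y_n>-\tau$ we have $b>0$ and $z_n=1$. By (\ref{e:blow}), $y_n''>0$ almost everywhere on this set.

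It follows that $S_n=\{x\in S:y_n(x)\le-\tau\}$ is an interval or is empty. Indeed, on a gap between two of its points, $y_n$ would be convex and larger than its values at both ends. The length of $S_n$ tends to zero. Otherwise a fixed interval would lie in $S_n$ along a subsequence, contradicting $y_n\to0$. Since $z_n=1$ on $S\setminus S_n$, we get $z_n\to1$ in $L^1(S)$. This contradicts $p\le1-\tau$ on $S$.

Hence $p=1$ on $(0,1)$. The same argument with the signs reversed gives $p=-1$ on $(-1,0)$. No polynomial has both properties, so (\ref{e:claim}) holds. \qed

\subsection{Proof of Proposition~\ref{p:sharp}}

\emph{Step 1: tuning and risk.} Put
\[
s_1=\ell L^{4/\nu},\qquad s=s_1L^8,\qquad \lambda=L\sigma s^\nu,\qquad B=\sigma s^{-1/2},\qquad \eta=w^{2\nu+3},
\]
where $w^{2\nu+2}=\lambda$ in case~1 and $w^{3\nu+3}=\lambda$ in case~2. Since $a>0$, both $s$ and $w$ are bounded by a negative power of $n$, and $\lambda\le\sigma$. Since $\lambda\ge\lambda_\ell$, (\ref{e:range}) gives $\sigma\le w^{\nu+2}$ in both cases. In case~2, the condition $a<a_2$ gives $\sigma w^{-1/2}\le\eta$.

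We work on $\Omega_n$. Lemma~\ref{l:risk}, applied to $\hat\beta-\beta_0$, gives $Q^2\le C\eta$ in case~1 and $Q^2\le C\eta^2$ in case~2. These are the required bounds on $\cE(\hat\beta)$. By (\ref{e:interp}), in both cases
\begin{equation}\label{e:crude}
\|\hat\beta-\beta_0\|_2\le Cw,\qquad \|\hat\beta\|_{H^1}\le C .
\end{equation}
We also have
\begin{equation}\label{e:wl}
w=o(\ell),
\end{equation}
because $(1+2\nu a)/(4\nu+4)>a$ for $a<a_1$, and $(1+2\nu a)/(6\nu+6)>a$ for $a<a_2$. It remains to find the zero interval. Write $\zeta=\zeta_{\hat\beta}$.

\emph{Step 2: a local energy estimate.} Let $u_k$ be the coefficients of $u$ in the orthonormal cosine basis, and put $|u|_p^2=\sum_{k\ge0}(1+\pi^2k^2)^pu_k^2$ for real $p$. Then $\|u\|_\Gamma=|u|_{-m}$ and $\|u\|_{H^m}\le C|u|_m$. After even reflection, these are the Sobolev norms on a circle, and $\Gamma=(1-{\rm d}^2/{\rm d}t^2)^{-m}$ is a pseudodifferential operator of order $-2m$. We use three standard facts (Taylor, 1981, Ch.~II), for $\chi,\tilde\chi\in C_c^\infty(0,1)$ with $\tilde\chi=1$ near the support of $\chi$, and for all real $p$:
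\begin{equation}\label{e:pdo}
|\chi u|_p\le C|u|_p,\qquad |\chi\Gamma u-\Gamma(\chi u)|_m\le C|u|_{-m-1},\qquad |\chi\Gamma\{(1-\tilde\chi)u\}|_m\le C|u|_p .
\end{equation}

In case~1 put $h=\hat\beta-\beta_0$. In case~2 put $h=\hat\beta-\beta_0-\eta\Gamma^{-1}\beta_0''$. In that case $m$ is an integer, so $\Gamma^{-1}$ is a differential operator and $\Gamma^{-1}\beta_0''$ is smooth and vanishes on $Z$. By (\ref{e:kkt}) and (\ref{e:g}),
\[
\Gamma h=\zeta-\lambda z+\eta\hat\beta''\quad\mbox{in case 1},\qquad
\Gamma h=\zeta-\lambda z+\eta(\hat\beta-\beta_0)''\quad\mbox{in case 2}.
\]
If $u\in H^2$ and $u'(0)=u'(1)=0$, then $|u''|_{-m-2}\le\|u\|_\Gamma$. So the last term has $|\cdot|_{-m-2}$ norm at most $C\eta\le C\lambda$ in case~1, and at most $C\eta^2\le C\lambda$ in case~2. In both cases,
\begin{equation}\label{e:weak}
|h|_{-3m-2}=|\Gamma h|_{-m-2}\le C\sigma .
\end{equation}
Moreover, on $Z$ we have
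\begin{equation}\label{e:local}
h=\hat\beta,\qquad g=\zeta-\Gamma h,\qquad \Gamma h-\eta h''+\lambda z=\zeta .
\end{equation}

We now use a Caccioppoli argument with nested cut-offs. Let $k$ be a fixed integer, chosen below. Take $\chi_0,\ldots,\chi_k\in C_c^\infty(Z)$ with values in $[0,1]$, such that $\chi_0=1$ on an interval $Z_0$ and $\chi_{i+1}=1$ near the support of $\chi_i$. Put
\[
E_i=\|\chi_ih\|_\Gamma^2+\eta\|(\chi_ih)'\|_2^2+\lambda\|\chi_i^2h\|_1,\qquad R_i=\chi_i\Gamma h-\Gamma(\chi_ih).
\]
Let $\tau=s^{1/(4m+2)}$. Splitting the frequencies at $1/\tau$ gives $|u|_{-m-1}\le\tau|u|_{-m}+s^{-1/2}|u|_{-3m-2}$. Write $h=\chi_{i+1}h+(1-\chi_{i+1})h$ and use (\ref{e:pdo}) and (\ref{e:weak}):
\begin{equation}\label{e:R}
|R_i|_m\le C(|\chi_{i+1}h|_{-m-1}+\sigma)\le C(\tau E_{i+1}^{1/2}+B).
\end{equation}
Testing the last equation in (\ref{e:local}) against $\chi_i^2h$ gives
\[
E_i=\langle\zeta,\chi_i^2h\rangle-\langle R_i,\chi_ih\rangle+\eta\|\chi_i'h\|_2^2 .
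\]
By Lemma~\ref{l:noise} and (\ref{e:pdo}), the first term is at most $CBE_i^{1/2}+CE_i/L$. The second is at most $|R_i|_mE_i^{1/2}$. By (\ref{e:interp}), the third is at most $C\eta\|\chi_{i+1}h\|_2^2\le Cw^2E_{i+1}$. Therefore
\[
E_i\le CB^2+C(\tau^2+w^2)E_{i+1},\qquad 0\le i<k .
\]
Here $\tau^2+w^2\le n^{-\epsilon}$ for some $\epsilon>0$ that does not depend on $k$. Also $B^2\ge1/n$, and $E_k\le C$ by (\ref{e:crude}). Choosing $k\ge1+1/\epsilon$ and iterating gives $E_0+E_1\le CB^2$. Put $f=\chi_0\Gamma h=\Gamma(\chi_0h)+R_0$. Using (\ref{e:R}) once more, we obtain
\begin{equation}\label{e:energy}
g=\zeta-f\ \mbox{ on }Z_0,\qquad \|f\|_{H^m}\le CB,\qquad \int_{Z_0}|\hat\beta|\le CB^2/\lambda .
\end{equation}

\emph{Step 3: a cell on which the residual is rough.} Place in $Z_0$ a maximal family of nonoverlapping cells $K$ of length $s_1$. Their number is of order $1/s_1$. Let $\psi=\phi^{(r)}$, which is nonzero and orthogonal to the polynomials. By (\ref{e:bump}), $\|\psi_K\|_\Gamma\ge cs_1^{\nu+1}$. Given $\Gamma_n$, the variable $\langle\zeta_{\beta_0},\psi_K\rangle$ is therefore normal with standard deviation at least $cn^{-1/2}s_1^{\nu+1}$. Its absolute value is below $n^{-1/2}s_1^{\nu+1}/L$ with probability $O(1/L)$. By Markov's inequality, with probability tending to one at least three quarters of the cells satisfy
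\begin{equation}\label{e:rough}
d_K(\zeta_{\beta_0})\ge cn^{-1/2}s_1^\nu/L=c\sigma s_1^\nu L^{-3}.
\end{equation}
By (\ref{e:energy}) and (\ref{e:poly}), for a large enough $C$ at least three quarters of the cells satisfy
\begin{equation}\label{e:typ}
[f]_K\le Cs_1^{1/2}B=C\sigma L^{-4},\qquad \int_K|\hat\beta|\le Cs_1B^2/\lambda .
\end{equation}
Fix a cell $K$ satisfying (\ref{e:rough}) and (\ref{e:typ}). Then $d_K(f)\le C\sigma s_1^\nu L^{-4}$, and $d_K(\zeta-\zeta_{\beta_0})\le Cw\sigma s_1^\nu$ by (\ref{e:crude}) and Lemma~\ref{l:noise}. Both are negligible compared with (\ref{e:rough}). Put $\theta=\sigma\ell^\nu$. As $s_1^\nu=\ell^\nu L^4$, we get
\begin{equation}\label{e:big}
d_K(g)\ge cL\theta .
\end{equation}
On the other hand, Lemma~\ref{l:noise}, (\ref{e:poly}) and (\ref{e:typ}) give $d_{K'}(g)\le C\theta$ for every interval $K'\subset K$ of length $12r\ell$.

\emph{Step 4: the residual avoids $\pm\lambda$ on an interval.} We claim that $K$ contains an interval $A$ of length $3\ell$ on which $\big||g|-\lambda\big|\ge\theta$. Suppose not. Then every $K'$ as above contains $2r$ points, mutually at least $3\ell$ apart, at which $g$ is within $\theta$ of $\lambda$ or of $-\lambda$. At $r$ of these points it is close to the same one of the two values. A polynomial within $C\theta$ of $g$ on $K'$ is then within $C\theta$ of that value throughout $K'$, by Lagrange interpolation. Hence $g(K)$ lies within $C\theta$ of the set $\{-\lambda,\lambda\}$. Since $g$ is continuous, $g(K)$ is an interval, and so its length is at most $4C\theta$. This contradicts (\ref{e:big}).

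\emph{Step 5: the zero interval.} Suppose that $\hat\beta(t)\ne0$ at some point $t$ of the middle third of $A$. We first show that $A$ contains an interval $A'$ of length $\ell$ on which, almost everywhere, $\hat\beta''$ has a constant sign and $|\hat\beta''|\ge\theta/\eta$. By continuity of $g$, one of the inequalities $g\ge\lambda+\theta$, $g\le-\lambda-\theta$ and $|g|\le\lambda-\theta$ holds throughout $A$. In the first two situations the assertion follows directly from (\ref{e:kkt}). In the third, we may suppose by symmetry that $\hat\beta(t)>0$ and $\hat\beta'(t)\ge0$. Then $\eta\hat\beta''=\lambda-g\ge\theta$ for as long as $\hat\beta$ stays positive in $A$. So $\hat\beta$ increases to the right of $t$, and we can take $A'=[t,t+\ell]$.

Integrating by parts twice and using (\ref{e:typ}),
\[
c\,\frac{\theta\ell}{\eta}\le|\langle\hat\beta'',\phi_{A'}\rangle|\le\frac{C}{\ell^2}\int_K|\hat\beta|\le\frac{Cs_1B^2}{\ell^2\lambda}.
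\]
Since $s_1B^2\le\sigma^2$ and $\lambda\ge\theta=\sigma\ell^\nu$, this gives $w^{2\nu+3}=\eta\ge c\ell^{2\nu+3}$, contradicting (\ref{e:wl}). Thus $\hat\beta$ vanishes on the middle third of $A$, which is a subinterval of $Z$ of length $\ell$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Cai, T. T. and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107, 1201--1216.

Dalalyan, A. S., M. Hebiri, and J. Lederer (2017). On the prediction performance of the Lasso. \emph{Bernoulli} 23, 552--581.

Delaigle, A. and P. Hall (2012). Achieving near perfect classification for functional data. \emph{J. R. Statist. Soc. B} 74, 267--286.

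Dupont, T. and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 441--463.

Guo, X., Y. Li, and T. Hsing (2023). Variable selection and minimax prediction in high-dimensional functional linear models. arXiv:2310.14419.

Hall, P. and G. Hooker (2016). Truncated linear models for functional data. \emph{J. R. Statist. Soc. B} 78, 637--653.

James, G. M., J. Wang, and J. Zhu (2009). Functional linear regression that's interpretable. \emph{Ann. Statist.} 37, 2083--2108.

Koltchinskii, V. and S. Minsker (2014). $L_1$-penalization in functional linear regression with subgaussian design. \emph{J. \'Ec. polytech. Math.} 1, 269--330.

Kraus, D. and M. Stefanucci (2019). Classification of functional fragments by regularized linear classifiers with domain selection. \emph{Biometrika} 106, 161--180.

Leng, C., Y. Lin, and G. Wahba (2006). A note on the lasso and related procedures in model selection. \emph{Statist. Sinica} 16, 1273--1284.

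Lin, Z., J. Cao, L. Wang, and H. Wang (2017). Locally sparse estimator for functional linear regression models. \emph{J. Comput. Graph. Statist.} 26, 306--318.

Liu, G. (2026). Prediction suboptimality of the Lasso in sparse linear regression. arXiv:2601.10100.

Park, J., J. Ahn, and Y. Jeon (2022). Sparse functional linear discriminant analysis. \emph{Biometrika} 109, 209--226. arXiv:2012.06488.

Taylor, M. E. (1981). \emph{Pseudodifferential Operators}. Princeton University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Statist.} 11, 752--799.

\endgroup
\end{document}
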